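# ON THE LIMITS OF THE MEAN SQUARE DVORETZKY THEOREM WITH RANDOM COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Let random elements of a Hilbert space be generated by

$$X_{n+1}=T_n+U_n, \tag{1}$$

where $T_n$ is determined by the past $\mathcal B_n$ and $U_n$ is an error. Taking the target to be the origin, a Dvoretzky theorem assumes that

$$\|T_n\|^2\le\max\,[\alpha,\ (1+\beta_n)\|X_n\|^2-\gamma_n] \tag{2}$$

and concludes that $\{X_n\}$ approaches the ball of radius $\alpha^{1/2}$. Venter [13] proved the almost sure conclusion for random $\beta_n\ge0$ which are bounded by a constant and a.s. summable. For the mean square conclusion he required the $\beta_n$ to be non-random. On the real line, Dvoretzky [4] had allowed them to depend on the past, provided that their series is uniformly bounded and uniformly convergent.

We determine how much of this gap can be closed. For $p\ge2$ and adapted $\beta_n\ge0$, put

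$$K_p=\sup_n\ \operatorname{ess\,sup}\ E\Big[\prod_{j\ge n}(1+\beta_j)^{p/2}\ \Big|\ \mathcal B_n\Big]. \tag{3}$$

Suppose the $\beta_n$ are bounded by a constant and a.s. summable. Then the $p$th moment theorem holds for all schemes with these coefficients and with $L^p$ data **if and only if $K_p<\infty$** (Theorem 3; the data are specified in Section 2). Whenever $K_p=\infty$, there is such a scheme which tends to zero a.s. while its $p$th moments tend to infinity. It suffices that the conditional expectations of the tails of $\sum\beta_n$ be eventually bounded by a constant less than $2/p$, and the value $2/p$ itself does not suffice (Theorem 4). No moment condition on $\sum\beta_n$ suffices for the mean square theorem, even with independent errors (Theorem 5).

We also find the exact amount by which random coefficients can amplify the errors. Suppose that $\|T_n\|^2\le(1+\beta_n)\|X_n\|^2$, that the errors are conditionally centred, and that $K_p\le K$. With $S^2=\|X_1\|^2+\sum\|U_n\|^2$, we prove

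$$E\|X_n\|^p\le(pK-1)^p\,ES^p,\qquad E\sup_n\|X_n\|^p\le(pK)^p\,ES^p .$$

**Both constants are best possible for every $p\ge2$ and $K\ge1$** (Theorems 1 and 2). For $K=1$ they are the constants $p-1$ and $p$ in Burkholder's square function inequalities [2]. For $p=2$ the worst factor is $(2K-1)^2$, whereas non-random coefficients cost at most a factor $K$.

Other convergence theorems with random coefficients, such as that of Robbins and Siegmund [12] and the recent extension of Dvoretzky's theorem in [8], concern almost sure behaviour. The stochastic Gronwall inequalities [5], [6], [10] give moments, but with unbounded random coefficients they bound a moment of lower order than is assumed of the data. Closest in spirit is the work of Delbaen and Tang [3]. They obtain $L^p$ bounds without loss of exponent for continuous stochastic equations under BMO smallness conditions, and they relate linear equations to reverse Hölder inequalities. Jackson [7] made that relation an equivalence for linear backward equations. Finiteness of (3) is a condition of the same reverse Hölder type. To our knowledge, neither its role in (1)–(2) nor the best constants for $K>1$ have been found before.

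## 2. Preliminaries

Throughout, $H$ is a real separable Hilbert space, $p\ge2$ is fixed, and $\mathcal B_1\subset\mathcal B_2\subset\cdots$ are σ-fields in a probability space. We write $|Y|_p=(E\|Y\|^p)^{1/p}$, $r^+=\max[r,0]$ and $r\vee s=\max[r,s]$, and we take $0^0=1$. Relations between random variables hold a.s.

The *coefficients* $\beta_n$ are finite, non-negative and $\mathcal B_n$-measurable. Put

$$\rho_n=(1+\beta_n)^{1/2},\qquad G_n=\prod_{j\ge n}\rho_j,\qquad g_n=E[G_n^p\mid\mathcal B_n].$$

Then

$$1\le\rho_n^p\le g_n\le K_p,\qquad E[g_{n+1}\mid\mathcal B_n]=\rho_n^{-p}g_n. \tag{4}$$

In (1) we always suppose that $X_n$ and $T_n$ are $\mathcal B_n$-measurable and that $U_n$ is integrable. Let $b_n=E[U_n\mid\mathcal B_n]$, $D_n=U_n-b_n$ and

$$S=\Big(\|X_1\|^2+\sum\|D_n\|^2\Big)^{1/2},\qquad B=\sum\|b_n\|. \tag{5}$$

We call (1) a *scheme of order $p$* if

(i) $|S|_p<\infty$ and $|B|_p<\infty$;

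(ii) (2) holds for all $n$, with a constant $\alpha>0$ and random variables $\gamma_n\ge0$ such that $\sum\gamma_n=\infty$ on the set $[\sup_n\|X_n\|<\infty]$.

The hypotheses of Venter's mean square theorem [13, Theorem 2] give a scheme of order 2 once finitely many indices are discarded. His condition $\sum|b_n|_2<\infty$ implies $|B|_2<\infty$. His almost sure theorem asks of the coefficients only that

$$\text{the }\beta_n\text{ are bounded by one constant, and }\ \sum\beta_n<\infty\ \text{ a.s.} \tag{6}$$

**LEMMA 1** (Venter). *Under (6), every scheme of order $p$ satisfies $\limsup\|X_n\|^2\le\alpha$ a.s.*

This is Theorem 1 of [13]. Its conditions on the errors hold because $\sum E\|U_n\|^2\le ES^2+EB^2<\infty$ and $B<\infty$. It is stated there for transformations defined on all sequences. To pass to that form, use the given $T_n,\gamma_n$ when $(x_1,\dots,x_n)=(X_1,\dots,X_n)$, and put $T_n=0$, $\gamma_n=1$ otherwise.

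For $t\ge0$ let $R_t(x)=(\|x\|-t)^+x/\|x\|$, with $R_t(0)=0$. Thus $\|R_t(x)\|=(\|x\|-t)^+$ and $\|x-R_t(x)\|\le t$.

For the rest of this section fix $K>1$, and write $c=1/(pK)$ and $\kappa=1-2/p$. For $1\le g\le K$ define

$$\psi(g)=\frac{(2K-1)(g+2K^2-3K)}{4K(K-1)^2},\qquad \phi(g)=1-\frac1{\psi(g)}. \tag{7}$$

Since $\psi$ is positive, affine and increasing, $\phi$ is increasing and concave. Direct calculation gives

$$\phi(1)=(2K-1)^{-2},\qquad \phi(K)=K\phi'(K)=(2K-1)^{-1}. \tag{8}$$

The function $g\phi'(g)-\phi(g)$ decreases and vanishes at $K$. Hence $\phi(g)/g$ is non-decreasing on $[1,K]$.

Let $\lambda_0=p(2K-1)/[2(pK-1)]$, so that $1-\lambda_0=(p-2)/[2(pK-1)]\ge0$. For $0<\lambda\le\lambda_0$, $r,m\ge0$ and $1\le g\le K$, define

$$\begin{aligned}Q(r,m,g)&=\lambda\phi(g)[(r-\kappa m)^+]^2+(1-\lambda)(m-r)^2,\\ F(r,m,g)&=m^{p-2}Q(r,m,g).\end{aligned} \tag{9}$$

We have $0\le Q\le r^2+m^2$. By (8), the number $a=\lambda\phi(g)$ is at most $p/[2(pK-1)]$, and so

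$$(p-2)a\le p(1-\lambda),\qquad 2(p-1)a\le p. \tag{10}$$

Since $F$ is continuous and homogeneous of degree $p$ in $(r,m)$, it is enough to prove the next two lemmas for $m=1$.

**LEMMA 2.** (a) *If $r\le m$ and $1\le\rho^p\le g\le K$, then*

$$F(\rho r,\ m\vee\rho r,\ \rho^{-p}g)\le F(r,m,g). \tag{11}$$

(b) *If $r\ge m$, then*

$$F(r,r,g)\le F(r,m,g)+(r^{p-2}-m^{p-2})(r-m)^2. \tag{12}$$

PROOF. (a) For $t\ge1$ with $y=tr\le1$, put

$$h(t)=at^{-p}[(y-\kappa)^+]^2+(1-\lambda)(1-y)^2 .$$

Since $2y-p(y-\kappa)=(p-2)(1-y)$, we have

$$th'(t)=(1-y)\big[(p-2)at^{-p}(y-\kappa)^+-2(1-\lambda)y\big].$$

Now $(y-\kappa)^+\le2y/p$, so $h'\le0$ by (10). Also $\lambda\phi(\rho^{-p}g)\le\rho^{-p}a$. Therefore the left side of (11) is at most $h(\rho)$ if $\rho r\le1$, and at most $ar^p(2/p)^2=h(1/r)$ if $\rho r>1$. In either case it is at most $h(1)=F(r,1,g)$.

(b) Put $d=r-1$. Then

$$F(r,r,g)=4ap^{-2}r^p,\qquad F(r,1,g)=a(d+2/p)^2+(1-\lambda)d^2 .$$

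Taylor's formula gives $r^p\le1+pd+\frac12p(p-1)r^{p-2}d^2$. Hence

$$F(r,r,g)-F(r,1,g)\le\Big[\frac{2(p-1)a}{p}(r^{p-2}-1)+\frac{(p-2)a}{p}-(1-\lambda)\Big]d^2,$$

and (12) follows from (10). ∎

**LEMMA 3.** *Let $r\le m$. If $\lambda=1-1/(2K)$, which is less than $\lambda_0$, then*

$$F(r,m,g)\ge c^2m^p. \tag{13}$$

*If $\lambda=\lambda_0$, then*

$$F(r,m,g)\ge c^2\Big[\kappa m^p+\frac2p\Big(\frac r{1-c}\Big)^p\Big]. \tag{14}$$

PROOF. Since $\phi$ increases, we may take $g=1$. Put $u=(r-\kappa)^+$ and $v=1-r$, so that $u+v\ge2/p$. For the first value of $\lambda$, Schwarz's inequality gives

$$F(r,1,1)=\frac1{2K}\Big(\frac{u^2}{2K-1}+v^2\Big)\ge\frac{(u+v)^2}{4K^2}\ge c^2 .$$

For $\lambda=\lambda_0$ the left side of (14) is

$$q(r)=\frac1{2(pK-1)}\Big(\frac{pu^2}{2K-1}+(p-2)v^2\Big).$$

Call the right side $f(r)$. At $r_0=1-c\in(\kappa,1)$ we have $u=(2K-1)c$ and $v=c$, whence

$$q(r_0)=f(r_0)=c^2,\qquad q'(r_0)=f'(r_0)=2c/(pK-1).$$

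Using $(1-c)^{p-1}\ge1-(p-1)c$ and $pK-p+1\ge2K-1$, we find on $(\kappa,1)$ that

$$f''\le\frac{2(p-1)c^2}{(1-c)^p}\le\frac{2(p-1)}{(pK-1)(pK-p+1)}\le\frac{2(p-1)}{(pK-1)(2K-1)}\le q''.$$

Hence $q\ge f$ on $[\kappa,1]$. On $[0,\kappa]$ the function $q$ is non-increasing and $f$ is increasing, so $q\ge f$ there too. ∎

**LEMMA 4.** *Let $T\in H$ and $m\ge0$ be square integrable and measurable with respect to a σ-field $\mathcal B$. Let $U$ be square integrable with $E[U\mid\mathcal B]=0$. Let $g$ be any random variable with values in $[1,K]$, and put $\bar g=E[g\mid\mathcal B]$. Then*

$$E[Q(\|T+U\|,m,g)\mid\mathcal B]\le Q(\|T\|,m,\bar g)+E[\|U\|^2\mid\mathcal B]. \tag{15}$$

PROOF. Write $E'$ for expectation given $\mathcal B$, and let $Y=R_{\kappa m}(T)$. Then $\|Y\|=(\|T\|-\kappa m)^+$ and $(\|T+U\|-\kappa m)^+\le\|Y+U\|$. Because $\psi$ is affine, Schwarz's inequality gives

$$\|Y\|^2\le(E'\|Y+U\|)^2\le\psi(\bar g)\,E'\big[\|Y+U\|^2/\psi(g)\big].$$

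Together with $E'\|Y+U\|^2=\|Y\|^2+E'\|U\|^2$, this yields

$$E'\big[\phi(g)\|Y+U\|^2\big]\le\phi(\bar g)\|Y\|^2+E'\|U\|^2 .$$

Further, $E'\|T+U\|\ge\|T\|$, so expansion of the square gives

$$E'(m-\|T+U\|)^2\le(m-\|T\|)^2+E'\|U\|^2 .$$

Adding the last two inequalities with weights $\lambda$ and $1-\lambda$ proves (15). ∎

REMARKS. The use of a special function to prove a sharp martingale inequality is Burkholder's method; see [2], [11]. Functions which also carry the conditional expectation of a weight are usual in the theory of weighted inequalities; see [1]. The particular function (9) appears to be new.

## 3. Main results

**THEOREM 1.** *Let $p\ge2$ and $K_p\le K<\infty$. Suppose that (1) holds with $\|T_n\|\le\rho_n\|X_n\|$ and $E[U_n\mid\mathcal B_n]=0$ for all $n$. Then*

$$\sup_n|X_n|_p\le(pK-1)\,|S|_p, \tag{16}$$

$$\Big|\sup_n\|X_n\|\Big|_p\le pK\,|S|_p. \tag{17}$$

PROOF. We may assume $|S|_p<\infty$. We may also assume $K>1$, since the case $K=1$ follows on letting $K\downarrow1$.

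We first reduce to the case

$$\|T_n\|=\rho_n\|X_n\|. \tag{18}$$

Put $z_1=0$ and

$$z_{n+1}=\big[\rho_n^2(\|X_n\|^2+z_n^2)-\|T_n\|^2\big]^{1/2},$$

which is $\mathcal B_n$-measurable. The elements $(X_n,z_n)$, $(T_n,z_{n+1})$ and $(U_n,0)$ of $H\oplus\mathbb R$ satisfy (1) and (18). They have the same $S$, and the norms of the iterates have not decreased. So we assume (18).

Let $M_n$ be the largest of $\|X_1\|,\dots,\|X_n\|,\|T_1\|,\dots,\|T_{n-1}\|$, and let $F_n=F(\|X_n\|,M_n,g_n)$. By (4) the $\rho_n$ are bounded. Hence $|M_n|_p<\infty$, and all expectations below are finite.

Fix $n$ and put $m=M_n\vee\|T_n\|$. If $\|X_{n+1}\|\le m$, then $M_{n+1}=m$. Otherwise $M_{n+1}=\|X_{n+1}\|\le m+\|U_n\|$, and (12) applies. In both cases

$$F_{n+1}\le m^{p-2}Q(\|T_n+U_n\|,m,g_{n+1})+(M_{n+1}^{p-2}-m^{p-2})\|U_n\|^2 .$$

We apply Lemma 4 and (4) to the first term, and then use (18) and (11). This gives

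$$\begin{aligned}EF_{n+1}&\le EF(\|T_n\|,m,\rho_n^{-p}g_n)+EM_{n+1}^{p-2}\|U_n\|^2\\&\le EF_n+EM_{n+1}^{p-2}\|U_n\|^2 .\end{aligned}$$

Also $F_1=4p^{-2}\lambda\phi(g_1)\|X_1\|^p\le M_1^{p-2}\|X_1\|^2$. Since $M_n$ is non-decreasing, summation yields

$$EF_n\le EM_n^{p-2}S^2\qquad\text{for all }\ 0<\lambda\le\lambda_0. \tag{19}$$

Take $\lambda=1-1/(2K)$. By (13), (19) and Hölder's inequality,

$$c^2|M_n|_p^p\le|M_n|_p^{p-2}|S|_p^2 .$$

Thus $|M_n|_p\le|S|_p/c$, and (17) follows by monotone convergence.

Take $\lambda=\lambda_0$. Young's inequality gives

$$M_n^{p-2}S^2\le c^2\big[\kappa M_n^p+(2/p)(S/c)^p\big].$$

When this and (14) are inserted into (19), the terms in $EM_n^p$ cancel. What remains is $|X_n|_p\le c^{-1}(1-c)|S|_p$, which is (16). ∎

REMARKS. The theorem also transfers rates of convergence. Suppose that the errors are conditionally centred, $K_2<\infty$, and $\|T_n\|\le\mu_n\rho_n\|X_n\|$ with constants $\mu_n>0$. Let $e_1=E\|X_1\|^2$ and $e_{n+1}=\mu_n^2e_n+E\|U_n\|^2$; this is the usual bound for $\beta_n\equiv0$. Apply (16) to $X_k/(\mu_1\cdots\mu_{k-1})$, with the errors from index $n$ onward deleted. The result is

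$$E\|X_n\|^2\le(2K_2-1)^2e_n .$$

Our next theorem gives the matching lower bounds.

**THEOREM 2.** *For every $p\ge2$ and $K\ge1$, neither constant in Theorem 1 can be decreased. This is so even if $H=\mathbb R$, $T_n=\rho_nX_n$, and the $\beta_n$ are bounded by a prescribed positive number.*

PROOF. Let $0<\epsilon<1$, and let $P(\tau=k)=\epsilon(1-\epsilon)^{k-1}$ for $k\ge1$. Let $\mathcal B_j$ be generated by $\min[\tau,j]$. Define $s>\rho\ge1$ and $v>0$ by

$$s^{-p}=1-\epsilon,\qquad \rho^{-p}=1-\epsilon+\epsilon/K,\qquad v=(s-\rho)(1-\epsilon)/\epsilon .$$

Put $\rho_j=\rho$ on $[\tau\ge j]$ and $\rho_j=1$ elsewhere. Then $g_j=1$ on $[\tau<j]$, while on $[\tau\ge j]$

$$g_j=E\rho^{p\tau}=\frac{\epsilon}{\rho^{-p}-(1-\epsilon)}=K .$$

Thus $K_p=K$.

Fix $n$. Let $X_1=1$ and $T_j=\rho_jX_j$. Let $U_j=0$ for $j>n$, and

$$U_j=s^{j-1}\big\{(s-\rho)I_{[\tau>j]}-vI_{[\tau=j]}\big\}\qquad(j\le n).$$

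The choice of $v$ makes $E[U_j\mid\mathcal B_j]=0$. For $j\le n+1$ we have $X_j=s^{j-1}$ on $[\tau\ge j]$. For $k\le n$ we have $X_{n+1}=(\rho-v)s^{k-1}$ on $[\tau=k]$. Since $P(\tau=k)s^{p(k-1)}=\epsilon$, it follows that

$$E|X_{n+1}|^p\ge n\epsilon\,|\rho-v|^p,\qquad E\sup_j|X_j|^p\ge n\epsilon. \tag{20}$$

Put $w=[v^2+(s-\rho)^2/(s^2-1)]^{1/2}$. Summing a geometric series gives $S\le1+ws^{\min[\tau,n+1]-1}$, and hence

$$|S|_p\le1+w(n\epsilon+1)^{1/p}. \tag{21}$$

Let $n\to\infty$ in (20) and (21). Any constants valid in (16) and (17) must be at least $|\rho-v|/w$ and $1/w$ respectively.

As $\epsilon\to0$ we have $\rho\to1$, $s-\rho\sim\epsilon/(pK)$ and $s^2-1\sim2\epsilon/p$. Therefore $v$ and $w$ both tend to $1/(pK)$, and the two lower bounds tend to $pK-1$ and $pK$. Finally, $\beta_j\le\rho^2-1\to0$. ∎

REMARKS. For $K=1$ this is the familiar type of extremal martingale, which grows geometrically until it makes one jump. For large $K$ the coefficients supply most of the growth, and the errors supply only a fraction of about $1/K$.

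We now return to Dvoretzky's condition (2).

**THEOREM 3.** *Let $p\ge2$, and let the adapted coefficients $\beta_n\ge0$ satisfy (6).*

(a) *If $K_p<\infty$, then every scheme of order $p$ with these coefficients satisfies*

$$\Big|\sup_n\|X_n\|\Big|_p\le\alpha^{1/2}K_p^{1/p}+pK_p\big(|S|_p+|B|_p\big) \tag{22}$$

*and*

$$\lim_{n\to\infty}E\sup_{k\ge n}\|X_k\|^p\le\alpha^{p/2}. \tag{23}$$

(b) *If $K_p=\infty$, there is a real-valued scheme of order $p$, with the same σ-fields and coefficients, such that each $X_n$ is bounded and*

$$X_n\to0\ \text{ a.s.},\qquad E|X_n|^p\to\infty. \tag{24}$$

*It satisfies (2) for every $\alpha>0$, with non-random $\gamma_n$. If independent random signs are adjoined to the space, which does not change $K_p$, one may also require $E[U_n\mid\mathcal B_n]=0$.*

PROOF. (a) Following Venter's proof of his Theorem 2, we subtract a projection onto a ball. Here we let the radius of the ball grow. Put

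$$A_1=\alpha^{1/2},\qquad A_{n+1}=\rho_nA_n+\|b_n\|,$$

$$Z_1=X_1,\qquad Z_{n+1}=R_{A_{n+1}}(T_n+b_n)+D_n .$$

Then $\|X_n-Z_n\|\le A_n$ and $A_n\ge\alpha^{1/2}$. By (2),

$$\|T_n+b_n\|\le\max[\alpha^{1/2},\rho_n\|X_n\|]+\|b_n\|\le A_{n+1}+\rho_n\|Z_n\| .$$

So $R_{A_{n+1}}(T_n+b_n)$ is $\mathcal B_n$-measurable and has norm at most $\rho_n\|Z_n\|$. Theorem 1 gives

$$\Big|\sup_n\|Z_n\|\Big|_p\le pK_p|S|_p. \tag{25}$$

Next, $A_n\le\alpha^{1/2}G_1+C_n$, where $C_1=0$ and $C_{n+1}=\rho_nC_n+\|b_n\|$. The $C_n$ are non-decreasing and belong to $L^p$. By convexity,

$$C_{n+1}^p\le\rho_n^pC_n^p+pC_{n+1}^{p-1}\|b_n\| .$$

Multiplying by $g_{n+1}$ and using (4), we obtain

$$Eg_{n+1}C_{n+1}^p\le Eg_nC_n^p+pK_p\,EC_{n+1}^{p-1}\|b_n\| .$$

Summation gives $EC_n^p\le pK_p\,EC_n^{p-1}B$, so $|C_n|_p\le pK_p|B|_p$ by Hölder's inequality. Together with $EG_1^p\le K_p$ and (25), this proves (22). Lemma 1 and dominated convergence now give (23).

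(b) Let $L$ be a constant bound for the $\rho_k^p$, and put $h_k=E[G_{k+1}^p\mid\mathcal B_k]$. Then

$$g_k\le Lh_k,\qquad h_k\le L\,E[h_{k+1}\mid\mathcal B_k].$$

If $\operatorname{ess\,sup}h_k$ were bounded for all large $k$, it would be bounded for all $k$, and $K_p$ would be finite. Hence there are indices $k_1<k_2<\cdots$ for which the sets $\Gamma_i=[h_{k_i}\ge2^{ip}]$ have positive probability. Define

$$V_{k_i}=2^{-i}P(\Gamma_i)^{-1/p}I_{\Gamma_i},$$

and put $V_k=0$ for all other $k$. Each $V_k$ is bounded and $\mathcal B_k$-measurable. Moreover $\sum|V_k|_p=1$, and $EV_{k_i}^pG_{k_i+1}^p\ge1$ for every $i$. By monotone convergence, the finite numbers

$$\ell_n=\sum_{k<n}E\Big[V_k^p\prod_{k<j<n}\rho_j^p\Big]$$

increase to infinity.

Put $\Lambda_n=(1+\ell_n)^{-1/(2p)}$ and $\mu_n=\Lambda_{n+1}/\Lambda_n$. Then $0<\mu_n\le1$ and $\prod\mu_n=0$, so that $\sum(1-\mu_n)=\infty$. Take

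$$X_1=0,\qquad T_n=\mu_n\rho_nX_n,\qquad U_n=V_n .$$

Here $S=0$ and $|B|_p\le1$. Let $\alpha>0$. If $T_n^2>\alpha$, then $\rho_n^2X_n^2>\alpha$, and therefore $T_n^2\le\rho_n^2X_n^2-\alpha(1-\mu_n)$. Thus (2) holds with $\gamma_n=\alpha(1-\mu_n)$. Since $\alpha$ is arbitrary, Lemma 1 gives $X_n\to0$ a.s. On the other hand,

$$X_n=\sum_{k<n}W_{kn},\qquad W_{kn}=V_k\prod_{k<j<n}\mu_j\rho_j\ \ge\ \Lambda_nV_k\prod_{k<j<n}\rho_j .$$

The terms are non-negative, so

$$E|X_n|^p\ge\sum_{k<n}EW_{kn}^p\ge\Lambda_n^p\ell_n=\ell_n(1+\ell_n)^{-1/2}\to\infty. \tag{26}$$

For the last assertion, let $\xi_1,\xi_2,\dots$ be independent symmetric signs, independent of all the $\mathcal B_n$. Adjoin $\xi_1,\dots,\xi_{n-1}$ to $\mathcal B_n$; this leaves $g_n$ unchanged. Take $U_n=\xi_nV_n$. Then $B=0$, $|S|_p\le1$ and $X_n=\sum_{k<n}\xi_kW_{kn}$. Jensen's inequality, applied to the signs, gives

$$E|X_n|^p\ge E\Big(\sum_{k<n}W_{kn}^2\Big)^{p/2}\ge\sum_{k<n}EW_{kn}^p .$$

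Hence (26) holds again, and the rest of the argument is the same. ∎

REMARKS. (i) For non-random summable coefficients, $K_2=\prod(1+\beta_n)$ is finite. Thus (a) contains Theorem 2 of [13], with a supremum inside the expectation.

(ii) In [13] the $\beta_n$ need not be adapted, and Lemma 1 holds in that generality. So does (a). To prove (22), replace $\beta_n$ by $(\|T_n\|^2/\|X_n\|^2-1)^+$ on $[\|T_n\|^2>\alpha]$ and by $0$ elsewhere. The new coefficients are adapted and no larger than the old. They satisfy (2) with $\gamma_n=0$, which is all that the proof of (22) uses.

The criterion can be compared directly with the classical requirement that the tails of $\sum\beta_n$ tend to zero uniformly. Put

$$\delta_n=\operatorname{ess\,sup}\ E\Big[\sum_{j\ge n}\beta_j\ \Big|\ \mathcal B_n\Big].$$

**THEOREM 4.** *Let $p\ge2$. If adapted coefficients $\beta_n\ge0$ satisfy (6) and $\limsup\delta_n<2/p$, then (23) holds for every scheme of order $p$ with these coefficients. On the other hand, there are coefficients satisfying (6), with $\beta_n\le1/n$ and $\delta_n=2/p$ for all $n$, for which some scheme of order $p$ satisfies (24).*

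PROOF. Suppose that $\delta_n\le\delta<2/p$ for $n\ge n_0$. We use the expansion of Khas'minskii [9]:

$$G_n^p\le\exp\Big(\frac p2\sum_{j\ge n}\beta_j\Big)\le\sum_{k\ge0}\Big(\frac p2\Big)^k\sum_{n\le j_1\le\cdots\le j_k}\beta_{j_1}\cdots\beta_{j_k}.$$

Condition successively on $\mathcal B_{j_{k-1}},\dots,\mathcal B_{j_1},\mathcal B_n$. For $n\ge n_0$ the inner sum then has conditional expectation at most $\delta^k$. Hence

$$g_n\le(1-p\delta/2)^{-1}\qquad(n\ge n_0). \tag{27}$$

The earlier $g_n$ are bounded by (4) and (6), so Theorem 3(a) applies.

For the second assertion, let $\tau$ be integer-valued with $P(\tau\ge n)=1/n$ for $n\ge1$. Let $\mathcal B_n$ be generated by $\min[\tau,n]$, and put

$$\beta_n=\frac{2}{p(n+1)}\,I_{[\tau\ge n]} .$$

Then $\delta_n=(2n/p)\sum_{j\ge n}[j(j+1)]^{-1}=2/p$. By Bernoulli's inequality,

$$G_1^p\ge\prod_{j\le\tau}\Big(1+\frac1{j+1}\Big)=\frac{\tau+2}{2},$$

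which has infinite expectation. Theorem 3(b) applies. ∎

Finally we show that the conditioning in (3) cannot be traded for higher moments, even in Dvoretzky's original setting.

**THEOREM 5.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be any increasing function. There is a real-valued scheme of order 2, with independent symmetric errors and coefficients satisfying (6), in which $T_n$ and $\beta_n$ are fixed functions of $X_1,\dots,X_n$, and for which*

$$E\,\Phi\Big(\sum\beta_n\Big)<\infty,\qquad X_n\to0\ \text{ a.s.},\qquad EX_n^2\to\infty .$$

PROOF. Choose $\pi_k>0$ with $\sum\pi_k\le\frac12$ and $\sum\pi_k\Phi(15k)<\infty$. Let the $U_k$ be independent, equal to $\pm k^{-1}\pi_k^{-1/2}$ with probability $\pi_k/2$ each, and equal to zero otherwise. Then $\sum EU_k^2<\infty$. Let $X_1=0$, and let $\mathcal B_n$ be generated by $X_1,\dots,X_n$.

Let $\sigma$ be the first $k$ with $X_{k+1}\ne0$, and let $\sigma=\infty$ if there is none. Put $\beta_n=15$ if $\sigma<n\le2\sigma$ and $\beta_n=0$ otherwise. This is a function of $X_1,\dots,X_n$. Put $T_n=\frac12\rho_nX_n$. As in the proof of Theorem 3(b), (2) holds for every $\alpha>0$ with $\gamma_n=\alpha/2$.

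The sum $\sum\beta_n$ equals $15\sigma$ if $\sigma<\infty$ and $0$ otherwise, and $P(\sigma=k)\le\pi_k$. This gives (6) and the moment condition. Lemma 1 gives $X_n\to0$ a.s.

With probability at least $\pi_k/2$, the only non-zero error is $U_k$. On that event $X_{2k+1}=2^kU_k$ and $X_{2k+2}=2^{k-1}U_k$. Hence $EX_n^2\ge4^{k-1}/(2k^2)$ for $n=2k+1$ and $n=2k+2$. ∎

## 4. Concluding remarks

Theorem 3 concerns the situation of [4] and [13], in which the moment to be controlled has the same order as the moment assumed of the errors. If more is assumed of the errors, less may be needed of the coefficients, and Hölder's inequality can then be used as in [6], [10].

We have not treated $p<2$, nor the random starting index permitted in Venter's almost sure theorem. The constants in (16) and (17) and the threshold $2/p$ are best possible. We do not claim this for the coefficient of $|B|_p$ in (22).
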